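\documentclass[]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin = 1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Estimation of Hierarchical Normal Models with an Unknown Convex Truncation Region for Each Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation under unknown truncation has been studied mainly for one large sample that shares one truncation region. In hierarchical data, each of $n$ sources supplies only $m$ replicates and may have its own region, so that no region can be estimated consistently. We study the two-level normal model in dimension $d$, with the replicates of each source conditioned to lie in an unknown convex set. We assume that $m$ and $d$ are fixed, that the parameter set is compact and contains a segment, and that the reciprocals of the survival probabilities are bounded on average. The minimax rate is determined for every $d$ and every $m\ge2$. No estimator is uniformly consistent when $m=2$, the rate is $n^{-(m-1)/(m+d)}$ when $3\le m\le d+1$, and it is $n^{-1/2}$ when $m\ge d+2$. These rates are attained by solving one system of linear estimating equations. For $m\ge d+2$ and iid regions, conditioning on the convex hull of the replicates is efficient at interior parameter values. If the source means are arbitrary as well, both thresholds rise by exactly one: the common covariance can be estimated uniformly consistently if and only if $m\ge4$, and at the root-$n$ rate if and only if $m\ge d+3$.
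\end{abstract}

\section{Introduction}
\label{sec:intro}

Recovering a normal distribution from a truncated sample is an old problem \cite{Cohen}. Borchert, Michael and Saunders \cite{BMS} recently proposed estimating equations for the univariate case with both bounds unknown, in which the bounds are estimated at rate $n^{-1}$ and the parent parameters at rate $n^{-1/2}$. In several dimensions, algorithms are available for a known region \cite{DGTZ}, for an unknown region of bounded Gaussian surface area \cite{KTZ,LMZ}, for an unknown halfspace \cite{LSSW}, and for an unknown region whose boundary is algebraic of low degree \cite{VW}. In all of these works, a growing number of observations share one region.

The motivation in \cite{BMS} comes from forensic identification of source, and that paper closes by asking for multivariate and hierarchical versions of its method. A forensic database typically contains many sources with a few replicate measurements on each, and is described by a two-level normal model \cite{AitkenLucy}. If each source has its own truncation bounds, as each class does in the discriminant analysis of \cite{BMS}, then every region is seen through only a few points. The regions become incidental parameters in the sense of Neyman and Scott \cite{NeymanScott}, and in two or more dimensions each of them is infinite dimensional. It is then unclear whether the parent distribution can be estimated at all, and how many replicates a study should collect.

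In this paper, we answer both questions for convex regions. There are $n$ sources with $m$ replicates in $\R^d$, where $m$ and $d$ are fixed. The parameter set is compact, and the expected number of records lost to truncation is at most a constant multiple of $n$. No smoothness or parametric form is imposed on the regions. Table \ref{tab:rates} gives the results. The main one is the first row, in which the upper and lower bounds agree up to constants for all $m$ and $d$. To our knowledge, minimax rates for this problem were not previously known.

\begin{table}[htb]
\centering
\caption{Order of the minimax risk under the assumptions of Section \ref{sec:models}.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Source means & Order $1$ & Intermediate range & Order $n^{-1/2}$\\
\hline
Normal or equal (Theorem \ref{thm:main}) & $m=2$ & $n^{-(m-1)/(m+d)}$ for $3\le m\le d+1$ & $m\ge d+2$\\
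\hline
Arbitrary (Theorem \ref{thm:fixed}) & $m=2,3$ & at most $n^{-(m-2)/(2d+2)}$ for $4\le m\le d+2$; & $m\ge d+3$\\
 & & never root-$n$, and sharp when $m=d+2$ & \\
\hline
\end{tabular}
\end{table}

The exponent has a geometric explanation. A replicate inside the convex hull of the others can be moved within that hull without leaving the region, so its position carries information that truncation does not distort. When $m\le d+1$, such a replicate almost surely does not exist. However, in a proportion of order $h^{d+2-m}$ of the sources, one replicate lies within distance $h$ of the middle of the hull of the others. A convex region can interfere with it only if all of the other $m-1$ replicates are within $O(h)$ of the boundary, so the bias is $O(h^{m-1})$. Balancing bias and variance gives the rate. The harder part is the converse. For this, we approximate an arbitrary smooth symmetric function of the replicates by signed mixtures of indicators that a polyhedron contains them all.

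Several ingredients come from earlier work. Conditional likelihood for incidental parameters was studied by Andersen \cite{Andersen}, and conditioning on an extreme order statistic in a truncated exponential family by Bar-Lev \cite{BarLev}. Baldin and Rei{\ss} \cite{BaldinReiss} proved that the convex hull is complete and sufficient for a convex support in a Poisson model, and our efficiency proof adapts their argument. The estimating equations are of the score matching or Stein type \cite{Hyvarinen}, used for known regions in \cite{LKW,FGS} and for one unknown region in \cite{VW}. Kernel weighting near an event of probability zero appears in panel data models \cite{HonoreKyriazidou}; see also \cite{KhanTamer}. The lower bounds use Le Cam's method with Poisson intersections of sets, a standard construction for random sets \cite{Matheron}.

Section \ref{sec:methods} defines the models and the estimating equations. Section \ref{sec:upper} gives the rates of the estimators and the efficiency result. Section \ref{sec:lower} proves the lower bounds and states the minimax theorems, and Section \ref{sec:conclusion} discusses their scope. The geometric and analytic properties used along the way are proved in the appendices.

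\section{Truncated Hierarchical Models and Estimating Equations}
\label{sec:methods}

Fix $d\ge1$ and $m\ge2$. A \emph{record} is a vector $x=(x_1,\dots,x_m)$ of points of $\R^d$, with sum $x_+$ and convex hull $H(x)$. A \emph{region} is a closed convex set with nonempty interior. For a closed convex set $K$, write
$$[K](x)=1\{x_1,\dots,x_m\in K\}=1\{H(x)\subset K\}.$$
The closed unit ball is denoted by $B$ and the $N(0,v)$ density by $\phi_v$.

\subsection{The Sampling Models}
\label{sec:models}

We observe independent records $X_1,\dots,X_n$. Source $i$ has a parent density $f_i$ and an unknown region $K_i$, and its record has density
$$\frac{f_i(x)[K_i](x)}{\alpha_i},\qquad \alpha_i=\int f_i(x)[K_i](x)\,dx .$$
Two choices of parent are considered.

\medskip\noindent\textbf{Model R (random effects).} The parent is the law of $(a+e_1,\dots,a+e_m)$, where $a\sim N(\mu,\Sigma_b)$ and $e_j\sim N(0,\Sigma)$ are independent, $\Sigma$ is positive definite, and $\Sigma_b$ is positive semidefinite. Its density is $f_\theta\propto\exp\{\theta^tT\}$, where
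$$\theta^tT(x)=\eta^tx_+-\frac12\sum_{j=1}^m x_j^t\Omega x_j+\frac12x_+^t\Gamma x_+ ,$$
and $\theta=(\eta,\Omega,\Gamma)$ is given by $\eta=(\Sigma+m\Sigma_b)^{-1}\mu$, $\Omega=\Sigma^{-1}$ and $m\Gamma=\Sigma^{-1}-(\Sigma+m\Sigma_b)^{-1}$. Symmetric matrices are identified with the vectors of their free entries. The parameter lies in a compact set $\Theta$ that contains a line segment. The map from $(\mu,\Sigma,\Sigma_b)$ to $\theta$ is smooth with a smooth inverse, so rates are the same in both parametrizations. Truncation acts on the whole record, and hence also on the law of $a$. When $\Sigma_b=0$, the replicates of source $i$ are an iid sample from $N(\mu,\Sigma)$ truncated to $K_i$.

\medskip\noindent\textbf{Model F (fixed effects).} The replicates of source $i$ are an iid sample from $N(a_i,\Sigma)$ truncated to $K_i$, where $a_i\in\R^d$ is arbitrary and unknown. The parameter is $\theta=\Sigma^{-1}$, and $\Theta$ is a compact set of positive definite matrices that contains a neighborhood of the identity.

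\medskip
In both models, we fix $A>1$ and assume that
\begin{equation}\label{eqn:mass}
\frac1n\sum_{i=1}^n\frac1{\alpha_i}\le A .
\end{equation}
This condition can be read in terms of latent counts like those of \cite{BMS}. If records are drawn from each parent until one survives, then \eqref{eqn:mass} says that at most $(A-1)n$ records are discarded in expectation. It holds in particular when every $\alpha_i\ge1/A$. The minimax risk is
$$R_n=\inf_{\hat\theta}\ \sup\ \E\min\{1,|\hat\theta-\theta|\},$$
where the supremum is over $\theta\in\Theta$ and all nuisance parameters that satisfy \eqref{eqn:mass}. Positive constants $c$ and $C$ may change from line to line. They may depend on $d,m,A,\Theta$ and on fixed auxiliary choices, but not on $n$, the bandwidth $h$, or the nuisance parameters. We write $R_n\asymp r_n$ when $cr_n\le R_n\le Cr_n$ for all $n$.

\subsection{Estimating Equations for the Parent Parameters}

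Let $s=1$ in Model R and $s=2$ in Model F. Put
$$k=m-s,\qquad q=\max\{d+1-k,\,0\},$$
and suppose that $k\ge2$. Split the record into $z=(x_1,\dots,x_k)$ and $y=(y_1,\dots,y_s)=(x_{k+1},\dots,x_m)$. Let $\bar z$ be the mean of the points of $z$. For $0<h\le1$, define
$$S_h=\sum_{j=1}^k(x_j-\bar z)(x_j-\bar z)^t+h^2I,\qquad
w(x)=\prod_{j=1}^s\left(1-4k^2(y_j-\bar z)^tS_h^{-1}(y_j-\bar z)\right)_+^2 .$$
The weight $w$ is continuously differentiable in $y$. It vanishes unless each $y_j$ lies in the ellipsoid $\cE(z)=\bar z+(2k)^{-1}S_h^{1/2}B$.

Let $D=\nabla_{y_1}$ in Model R and $D=\nabla_{y_1}-\nabla_{y_2}$ in Model F. Then $D\log f_i(x)=J(x)\theta$, where the known matrix $J(x)$ is defined by
$$J(x)\theta=\eta-(\Omega-\Gamma)y_1+k\Gamma\bar z\quad\text{in Model R},\qquad
J(x)\theta=-\Sigma^{-1}(y_1-y_2)\quad\text{in Model F}.$$
Note that $a_i$ has cancelled in Model F. Let $J_l$ be the $l^{th}$ column of $J$, and set
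$$\Lambda(x)=wJ^tS_hJ,\qquad b_l(x)=D\cdot(wS_hJ_l),\qquad U(x,\theta)=\Lambda(x)\theta+b(x).$$
At the true parameter, the product rule gives
\begin{equation}\label{eqn:divergence}
f_i(x)U_l(x,\theta)=D\cdot(f_iwS_hJ_l).
\end{equation}
The estimator solves $\sum_iU(X_i,\theta)=0$, that is,
\begin{equation}\label{eqn:estimator}
\hat\theta_n=-\Big(\sum_{i=1}^n\Lambda(X_i)\Big)^{-1}\sum_{i=1}^nb(X_i),\qquad\text{with } h=n^{-1/(2k+sq)},
\end{equation}
and $\hat\theta_n=0$ if the matrix is singular. It requires no iteration and no knowledge of $A$ or $\Theta$.

\section{Asymptotic Properties of Estimators}
\label{sec:upper}

\subsection{Rates of Convergence}

In Model F, the functions $\Lambda$ and $b$ are unchanged when all replicates are translated together, so their moments may be computed with $a_i=0$. With this convention, compactness of $\Theta$ gives $f_i(x)\le Ce^{-c|x|^2}$ in both models, and $f_i$ is bounded below on bounded sets. The first lemma controls the bias and variance of the estimating function.

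\begin{lemma}\label{lemma:moments}
For every source and $0<h\le1$,
$$|\E U(X_i,\theta)|\le \frac{Ch^{sq+k}}{\alpha_i}\qquad\text{and}\qquad
\E|U(X_i,\theta)|^2+\E\|\Lambda(X_i)\|^2\le\frac{Ch^{sq}}{\alpha_i}.$$
\end{lemma}

\begin{proof}
Since $|S_h\nabla_{y_j}w|\le C|y_j-\bar z|$, both $|U|$ and $\|\Lambda\|$ are at most $C(1+|x|)^41\{y\in\cE(z)^s\}$. The matrix $S_0$ has rank at most $d-q$, so $\cE(z)$ has volume at most $Ch^q(1+|z|)^d$. Therefore
\begin{equation}\label{eqn:inner}
\int f_i(z,y)\left(|U|+|U|^2+\|\Lambda\|^2\right)dy\le Ch^{sq}e^{-c|z|^2},
\end{equation}
which proves the second claim.

For the first claim, let $Z$ be the matrix with columns $x_j-\bar z$, $j\le k$, so that $S_h=ZZ^t+h^2I$. Every point of $\cE(z)$ equals $\bar z+(Zu+hv)/(2k)$ with $|u|^2+|v|^2\le1$. The columns of $Z$ sum to zero, so we may take $\sum_ju_j=0$. The point is then
$$\sum_{j=1}^k\lambda_jx_j+\frac{hv}{2k},\qquad\text{where }\lambda_j=\frac1k+\frac{u_j}{2k}\ge\frac1{2k}\text{ and }\sum_j\lambda_j=1 .$$
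The last term can be absorbed into any one $x_j$ by moving that point a distance at most $h$. Hence
\begin{equation}\label{eqn:inside}
z\in K_i^k\ \text{ and }\ x_j+hB\subset K_i\text{ for some }j\le k\quad\Longrightarrow\quad\cE(z)\subset K_i .
\end{equation}
For such $z$, \eqref{eqn:divergence} shows that $\int_{K_i^s}f_iU\,dy$ is the integral over $\R^{ds}$ of derivatives of compactly supported $C^1$ functions, and is zero. For any other $z\in K_i^k$, all $k$ points lie in the boundary layer $\partial_hK_i$ of Property \ref{prop:layer} in Appendix \ref{app:layers}. Integrating \eqref{eqn:inner} over $(\partial_hK_i)^k$ gives at most $Ch^{sq+k}$.
\end{proof}

Next, the linear system is shown to be well conditioned, uniformly over the regions.

\begin{lemma}\label{lemma:design}
There is $h_0>0$ such that, under \eqref{eqn:mass} and for $h\le h_0$, the smallest eigenvalue of $n^{-1}\sum_i\E\Lambda(X_i)$ is at least $ch^{sq}$.
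\end{lemma}

\begin{proof}
Each $\Lambda(X_i)$ is positive semidefinite, and at least half of the sources have $\alpha_i\ge1/(2A)$. It suffices to treat one such source. The parent law of $x_1$ gives $K_i$ mass at least $1/(2A)$. By Property \ref{prop:layer}, there is a constant $r\in(0,1)$ for which it gives less mass than this to $\partial_{2r}K_i\cup\{|x_1|>1/r\}$. Thus $K_i$ contains a ball $o+2rB$ with $|o|\le1/r$.

Let $\omega(z)$ be the square root of the product of the $d-q$ largest eigenvalues of $S_0$. It is positive almost everywhere, and $\det S_h^{1/2}\ge h^q\omega(z)$. Substitute $y_j=\bar z+S_h^{1/2}\zeta_j/(2k)$ and use \eqref{eqn:inside}. For $h\le r$ and any unit vector $u$,
$$h^{-sq}\,u^t\E\Lambda(X_i)u\ \ge\ c\int_{(o+rB)^k}\int_{B^s}\omega(z)^s\prod_{j=1}^s(1-|\zeta_j|^2)^2\,\big|S_h^{1/2}J(z,y)u\big|^2\,d\zeta\,dz .$$
The right side is continuous in $(h,o,u)$, including at $h=0$. By compactness, it is enough to show that it is positive at $h=0$.

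Suppose that it is zero. The vector $v=x_1-x_2$ is in the range of $S_0$, so $v^tJ(z,y)u=0$ whenever $z\in(o+rB)^k$ and each $y_j-\bar z$ is a small multiple of $v$. The pairs $(v,\bar z)$ that occur fill a set with nonempty interior. In Model F, where $u$ is a symmetric matrix, this gives $v^tuv=0$ on an open set, so $u=0$. In Model R, write $u=(\eta,\Omega,\Gamma)$. Varying $y_1$ gives $v^t(\Omega-\Gamma)v=0$, so $\Omega=\Gamma$. Then $v^t(\eta+k\Gamma\bar z)=0$ on an open set, so $\eta=0$ and $\Gamma=0$. Both cases contradict $|u|=1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Uniformly over $\theta\in\Theta$ and nuisance parameters satisfying \eqref{eqn:mass}, the estimator \eqref{eqn:estimator} has
$$\E\min\{1,|\hat\theta_n-\theta|\}\le
\begin{cases}
Cn^{-\min\{1/2,\ (m-1)/(m+d)\}}&\text{in Model R with }m\ge3,\\
Cn^{-\min\{1/2,\ (m-2)/(2d+2)\}}&\text{in Model F with }m\ge4.
\end{cases}$$
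\end{theorem}

\begin{proof}
By enlarging $C$, we may assume that $h\le h_0$. Let $\bar U$ and $\bar\Lambda$ be the sample means of $h^{-sq}U(X_i,\theta)$ and $h^{-sq}\Lambda(X_i)$. Since $(nh^{sq})^{-1}=h^{2k}$, Lemma \ref{lemma:moments} and \eqref{eqn:mass} give
$$\E|\bar U|^2\le Ch^{2k}\qquad\text{and}\qquad\E\|\bar\Lambda-\E\bar\Lambda\|^2\le Ch^{2k}.$$
By Lemma \ref{lemma:design} and Chebyshev's inequality, $\|\bar\Lambda^{-1}\|\le C$ outside an event of probability $Ch^{2k}$. As $\hat\theta_n-\theta=-\bar\Lambda^{-1}\bar U$, the risk is at most $Ch^k=Cn^{-k/(2k+sq)}$. The exponent is $1/2$ when $q=0$. When $q>0$, the denominator $2k+sq$ equals $m+d$ in Model R and $2d+2$ in Model F.
\end{proof}

\subsection{Efficiency}

When $m\ge d+2$, the best asymptotic variance in Model R can also be found. In this subsection, the regions are iid from an unknown law with $\E(1/\alpha_i)<\infty$. The records are then iid, and their possible densities are the probability densities of the form $f_\theta F$, where $F=\int[K]\,\pi(dK)$ for a finite measure $\pi$.

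The factor $F$ depends on the record only through $H=H(X)$. Given the vertices of $H$, the remaining replicates therefore have a joint density proportional to $\exp\{\theta^tT\}$ with each restricted to $H$, whatever $\pi$ is. Let $\tilde\theta_n$ maximize the product of these conditional densities. Its efficiency will follow from the convolution theorem.

\begin{lemma}[Result from \cite{vdV}, Theorem 25.20 and Lemma 25.23]\label{lemma:convolution}
Consider a family of one-sided paths through a law $P$, differentiable in quadratic mean, whose scores form a convex cone. Suppose that the components of $\psi$ lie in the closed linear span of the scores, and that the derivative of $\theta$ along each path with score $g$ is $\E(\psi g)$. Then every limit law of a regular estimator is a convolution of $N(0,\E\psi\psi^t)$ with another law. An asymptotically linear estimator with influence function $\psi$ is regular and attains this bound.
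\end{lemma}

\begin{theorem}\label{thm:efficient}
In Model R, let $m\ge d+2$, let $\theta$ be interior to $\Theta$, and let the regions be iid from an unknown law with $\E(1/\alpha_i)<\infty$. Then $\mathcal I=\E\,\mathrm{Cov}(T\mid H)$ is positive definite,
$$\sqrt n(\tilde\theta_n-\theta)\rightsquigarrow N(0,\mathcal I^{-1}),$$
and $\tilde\theta_n$ is efficient in the sense of Lemma \ref{lemma:convolution}.
\end{theorem}

\begin{proof}
With positive probability, $x_m$ is interior to the hull of the other replicates. If $u^t\mathcal Iu=0$, then $u^tT$ is conditionally constant, so $\nabla_{x_m}u^tT=J(x)u=0$ almost surely on that event. Since $J(x)u$ is affine in $x$, it vanishes identically, and $u=0$.

The conditional log-likelihood of one record is concave in $\theta$, with gradient $T-\E_\theta(T\mid H)$ and Hessian $-\mathrm{Cov}_\theta(T\mid H)$. Its first three derivatives are bounded by $C(1+|x|)^6$ for all $\theta$, and the record has moments of all orders. A Taylor expansion gives a consistent root of the likelihood equations that is asymptotically linear with influence function $\psi=\mathcal I^{-1}\{T-\E(T\mid H)\}$. By concavity, this root is $\tilde\theta_n$ with probability tending to one.

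Now let $g$ be a finite nonnegative combination of functions $[K']$. As $[K][K']=[K\cap K']$, the densities proportional to $f_{\theta+\epsilon u}F(1+\epsilon g)$ are in the model for small $\epsilon\ge0$. Their scores are the centered versions of $u^tT+g$, and these form a convex cone. The events $\{H\subset K'\}$ are closed under intersection and generate $\sigma(H)$, because halfspaces determine the support function. Their indicators therefore span a dense subspace of $L^2(\sigma(H))$, and $\psi$ lies in the closed span of the scores. Finally, $\E\{\psi(u^tT+g)\}=u$, so Lemma \ref{lemma:convolution} applies.
\end{proof}

\section{Minimax Rates}
\label{sec:lower}

\subsection{Reduction to Two Priors}

A \emph{prior} at $\theta$ is a finite positive measure $\pi$ on the nuisance parameter of one source, which is $K$ in Model R and $(a,K)$ in Model F. Here $K$ may have empty interior. With $f$ the corresponding parent density and $|\pi|$ the total mass, put
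$$f_\pi(x)=\int f(x)[K](x)\,d\pi,\qquad \alpha(\pi)=\frac1{|\pi|}\int f_\pi(x)\,dx .$$
We call $\pi$ \emph{admissible} if $1/\alpha(\pi)\le1+(A-1)/8$.

\begin{lemma}\label{lemma:priors}
Let $\pi_0$ and $\pi_1$ be admissible priors at $\theta_0,\theta_1\in\Theta$, and let $\bar f_j$ be the probability density proportional to $f_{\pi_j}$. If $\chi^2(\bar f_1,\bar f_0)\le1/(2n)$, then $R_n\ge\frac18\min\{1,|\theta_1-\theta_0|/2\}$.
\end{lemma}

\begin{proof}
Under hypothesis $j$, draw the nuisance parameters independently from the law proportional to $\alpha\,d\pi_j$, where $\alpha=\int f[K]\,dx$. Sets with empty interior get no mass, the records are iid with density $\bar f_j$, and $\E(1/\alpha_i)\le1/\alpha(\pi_j)$. Markov's inequality for $n^{-1}\sum_i(1/\alpha_i-1)$ shows that \eqref{eqn:mass} fails with probability at most $1/8$.

The two product laws have $\chi^2$ divergence at most $e^{1/2}-1<1$, so their total variation distance is at most $1/2$. Under one of the hypotheses, a given estimator therefore has error at least $|\theta_1-\theta_0|/2$ with probability at least $1/4$. This error occurs together with \eqref{eqn:mass} with probability at least $1/8$, and the claim follows by conditioning on the nuisance parameters.
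\end{proof}

To bound the divergence, we will use the fact that if $\bar f_1\propto e^{\Delta}\bar f_0$ with $|\Delta|\le1$, then
\begin{equation}\label{eqn:chi}
\chi^2(\bar f_1,\bar f_0)=\frac{\mathbb V_0(e^\Delta)}{(\E_0e^\Delta)^2}\le C\,\E_0\Delta^2 .
\end{equation}

\subsection{Approximation by Mixtures of Convex Sets}

Fix a cube $W=[-L,L]^d$. Let $\cA$ be the set of functions on $W^m$ of the form $F=\int[K]\,\nu(dK)$, where $\nu$ is a finite signed measure on polyhedra, each encoded by a finite list of inequalities. Let $\|F\|_\cA$ be the infimum of the total variation $\|\nu\|$ over such representations. Intersecting polyhedra shows that $\|FF'\|_\cA\le\|F\|_\cA\|F'\|_\cA$.

A \emph{maximum} is a function $M(x)=\max_j\ell(x_j)$ with $\ell$ affine. If $M_1,\dots,M_N$ are the maxima of $\ell_1,\dots,\ell_N$, and $\Psi$ is smooth with compact support, then
\begin{equation}\label{eqn:maxima}
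\Psi(M_1,\dots,M_N)=(-1)^N\int_{\R^N}\big[\{\ell_1\le t_1,\dots,\ell_N\le t_N\}\big]\,\partial_1\cdots\partial_N\Psi(t)\,dt .
\end{equation}
The norm of this function is thus at most $\int|\partial_1\cdots\partial_N\Psi|$, however steep the $\ell_r$ are. This will allow a very flat record to be stretched to a standard shape at no cost.

The vertices of a record can be read from its maxima as follows. Let $H_0\subset\R^p$ be a polytope with exactly $m$ vertices $v_1,\dots,v_m$. Choose affine functions $\lambda_r$ with $\lambda_r(v_r)=1$ and $\lambda_r(v_j)\le0$ for $j\ne r$. Let $y_1,\dots,y_m$ now denote the images of $x_1,\dots,x_m$ under an affine map into $\R^p$, and suppose that $H(y)$ is in a small enough Hausdorff neighborhood of $H_0$. Then, after relabeling, each $y_r$ is close to $v_r$, since any configuration with hull $H_0$ contains every vertex and bounded sets of configurations are relatively compact. In particular, $\lambda_r(y_r)\ge3/4$ and $\lambda_r(y_j)\le1/4$ for $j\ne r$. For any affine $\ell$ with $\max_j|\ell(x_j)|\le1/4$, it follows that
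\begin{equation}\label{eqn:read}
\ell(x_r)=\max_j\{\lambda_r(y_j)+\ell(x_j)\}-\max_j\lambda_r(y_j).
\end{equation}
Take $\ell$ to be a fixed small multiple of a coordinate of the point or of its image. Then every coordinate of the relabeled $x\in W^m$, and of $y$, is a fixed linear combination of a fixed number of uniformly bounded maxima.

The next lemma is the main step of the lower bound.

\begin{lemma}\label{lemma:approx}
Let $3\le m\le d+1$, and let $\Phi$ be a smooth function on $(\R^d)^m$ that is symmetric in the replicates. For each $0<h\le1$, there is $\Phi_h\in\cA$ with
$$\|\Phi_h\|_\cA\le Ch^{-(m-1)},\qquad\sup_{W^m}|\Phi_h|\le C,\qquad\int_{W^m}(\Phi-\Phi_h)^2dx\le Ch^{d+2-m}.$$
\end{lemma}

\begin{proof}
Let $p=m-1$ and $q=d+2-m\ge1$. For $m$ points in a Euclidean space, let $V$ be $p!$ times the $p$-dimensional volume of their hull. Thus $V(x)=\det(Z^tZ)^{1/2}$, where $Z$ has columns $x_j-x_m$, $j\le p$. Let $\kappa$ be the function in Property \ref{prop:kernel}, and put $\chi=1-\kappa$. Then $\chi$ is smooth, vanishes on $[0,1]$, and equals one on $[2,\infty)$. For a linear map $G:\R^d\to\R^p$, applied to each replicate, define
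$$\Phi_{h,G}(x)=\Phi(x)\,\chi\big(V(Gx)/h\big).$$
We first show that
\begin{equation}\label{eqn:cost}
\|\Phi_{h,G}\|_\cA\le C(1+\|G\|)^{p^2}h^{-p}.
\end{equation}

Every full-dimensional hull of $m$ points in $\R^p$ is a simplex with $m$ vertices. Assign to each such simplex a neighborhood on which \eqref{eqn:read} holds and $V$ is bounded away from zero. Let $(\psi_i,g_i)$ be the resulting partition of unity from Property \ref{prop:partition} in Appendix \ref{app:partition}.

Fix $i$ and put $y=g_i^{-1}Gx$. On the set where $\psi_i(H(Gx))\ne0$, we have $c\le V(y)\le C$ and
$$\Phi_{h,G}(x)=\Phi(x)\chi(\tau V(y)),\qquad\tau=|\det g_i|/h .$$
Each derivative of $v\mapsto\chi(\tau v)$ is bounded on $[c/2,\infty)$ uniformly in $\tau$, because it vanishes unless $\tau v\le2$. Both $\Phi$ and $V$ are unaffected by relabeling. By \eqref{eqn:read}, $\Phi_{h,G}$ therefore agrees on this set with a smooth function of a fixed number of maxima, whose derivatives are bounded uniformly in $i,G$ and $h$. We multiply this function by a fixed cutoff that equals one on the relevant values and is supported where the maxima are bounded and $V(y)\ge c/2$. Then \eqref{eqn:maxima} and Property \ref{prop:partition}(b) give
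$$\|\psi_i(H(Gx))\,\Phi_{h,G}(x)\|_\cA\le C .$$

Wherever $\Phi_{h,G}\ne0$ on $W^m$, the hull $H(Gx)$ has volume at least $h/p!$ and lies in $\rho B$, with $\rho=\lceil L\sqrt d\,(1+\|G\|)\rceil$. Thus $\Phi_{h,G}$ is the sum of the above terms over $i\in N(\rho,h/p!)$, and Property \ref{prop:partition}(c) proves \eqref{eqn:cost}.

Now let $G$ have independent standard normal entries, and define $\Phi_h=\E_G\Phi_{h,G}$. This function is uniformly bounded on $W^m$. The representing measures above depend measurably on $G$ and can be averaged, so $\|\Phi_h\|_\cA\le Ch^{-p}$. By rotation invariance, $V(Gx)$ has the law of $V(x)|\det G'|$, where $G'$ is a $p\times p$ standard normal matrix. Property \ref{prop:kernel} then gives
$$|\Phi(x)-\Phi_h(x)|=|\Phi(x)|\,\big|\E\kappa\big(V(x)|\det G'|/h\big)\big|\le C\min\{1,(h/V(x))^q\}.$$
By Property \ref{prop:smallball}, the set $\{x\in W^m:V(x)\le t\}$ has measure at most $Ct^q$. The squared error therefore integrates to at most $C\sum_{j\ge0}2^{-2qj}(2^jh)^q\le Ch^q$.
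\end{proof}

\subsection{The Random Effects Model}

With these lemmas, the main theorem can be proved.

\begin{theorem}\label{thm:main}
In Model R, for every $d\ge1$, every $A>1$ in \eqref{eqn:mass}, and every compact $\Theta$ containing a line segment,
$$R_n\asymp\begin{cases}1,&m=2,\\ n^{-(m-1)/(m+d)},&3\le m\le d+1,\\ n^{-1/2},&m\ge d+2.\end{cases}$$
For $m\ge3$, the rate is attained by \eqref{eqn:estimator}.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and $R_n\le1$. For the lower bounds, let $\theta_0$ be an endpoint of the segment and $u$ its unit direction. Put $\theta_1=\theta_0+\epsilon u$ and $\Phi=u^tT$.

For any $m$, the point masses at $K=\R^d$ are admissible and give $\chi^2\le C\epsilon^2$ for small $\epsilon$. Lemma \ref{lemma:priors} then gives $R_n\ge cn^{-1/2}$.

Suppose that $3\le m\le d+1$. Take $h=n^{-1/(m+d)}$ and $\epsilon=\delta h^{m-1}$, where $\delta$ is a small constant. By Lemma \ref{lemma:approx}, there are positive measures $\nu_\pm$ with
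$$\epsilon\Phi_h=F_+-F_-,\qquad F_\pm=\int[K]\,\nu_\pm(dK),\qquad\|\nu_\pm\|\le C\delta .$$
Let $K_\pm$ be the intersection of $W$ with all polyhedra of a Poisson process with intensity $\nu_\pm$. This random set is closed and convex. It contains a record $x\in W^m$ exactly when no polyhedron of the process fails to contain it, so
$$\E[K_\pm](x)=[W](x)\exp\{F_\pm(x)-\|\nu_\pm\|\}.$$
Let $\pi_0$ be the law of $K_+$ and $\pi_1$ the law of $K_-$. Then $\alpha(\pi_j)\ge e^{-C\delta}\inf_{\theta\in\Theta}\int_{W^m}f_\theta$. Both priors are admissible if $L$ is first chosen large and $\delta$ is then chosen small.

The density $\bar f_0$ is bounded by $C$ and supported on $W^m$, and $\bar f_1\propto\exp\{\epsilon(\Phi-\Phi_h)\}\bar f_0$. By \eqref{eqn:chi} and Lemma \ref{lemma:approx},
$$\chi^2(\bar f_1,\bar f_0)\le C\epsilon^2h^{d+2-m}=C\delta^2/n .$$
For small $\delta$, Lemma \ref{lemma:priors} gives $R_n\ge cn^{-(m-1)/(m+d)}$.

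Finally, suppose that $m=2$. For $v\in\R^d$, let $M_v=\max_jv^tx_j$. Then $v^tx_+=M_v-M_{-v}$ and $\sum_j(v^tx_j)^2=M_v^2+M_{-v}^2$. Hence $\Phi$ is a polynomial in finitely many maxima that are bounded on $W^m$, and $\Phi\in\cA$ by \eqref{eqn:maxima}. The same construction with $\Phi_h=\Phi$ and $\epsilon=\delta$ gives $\bar f_1=\bar f_0$, so $R_n\ge c$.
\end{proof}

The lower bounds hold even if only one coordinate of $\mu$ is unknown, and even if $A$ is so close to one that almost no records are lost.

\subsection{The Fixed Effects Model}

In Model F, mixing over the source mean can imitate polynomials in $x_+$, so only $m-1$ replicates have to be read from the maxima. Let $\ell$ be the first coordinate on $\R^d$, and put $\xi=\ell(x_+)$ and $Q=\sum_j\ell(x_j)^2$.

\begin{lemma}\label{lemma:approxF}
Let $d\ge2$, $m=d+2$ and $0<h\le1$. There are $\Phi_r=\int[K]\,\nu_r(dK)$, $r=0,1,2$, with
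$$\|\nu_r\|\le Ch^{-d}\qquad\text{and}\qquad\sup_{W^m}\int[K]\,|\nu_r|(dK)\le Ch^{1-d},$$
such that $Q_h=\Phi_0+\Phi_1\xi+\Phi_2\xi^2$ satisfies $0\le Q_h\le Q$ on $W^m$, and $Q_h=Q$ outside a subset of measure at most $Ch^2$.
\end{lemma}

\begin{proof}
Let $H_0$ be a full-dimensional hull of $m$ points in $\R^d$, and let $y$ be an affine image of $x\in W^m$. We claim that if $H(y)$ is close enough to $H_0$, then $Q$ is a fixed polynomial in $\xi$ and finitely many uniformly bounded maxima, of degree at most two in $\xi$. If $H_0$ has $m$ vertices, this follows from \eqref{eqn:read}.

Otherwise, $H_0$ is a simplex, with barycentric coordinates $\lambda_1,\dots,\lambda_{d+1}$. After relabeling, $\lambda_r(y_r)\ge0.9$ for $r\le d+1$, and $\lambda_r(y_j)+\lambda_{r'}(y_j)\le1.1$ for all $j$ and all $r\ne r'$. Put $\ell_j=\ell(x_j)/(30L)$ and
$$M_r(t)=\max_j\{\lambda_r(y_j)+t\ell_j\},\qquad0\le t\le3 .$$
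Since $|t\ell_j|\le0.1$, a maximizing index has $\lambda_r(y_j)\ge0.7$. It is therefore $r$ or $m$, and $m$ can occur for at most one $r$. It follows that the vector
$$u(t)=\Big(M_1'(t),\dots,M_{d+1}'(t),\ \frac{\xi}{30L}-\sum_rM_r'(t)\Big)$$
is piecewise constant with at most one jump, and that each of its values is a permutation of $(\ell_1,\dots,\ell_m)$. For $j=1,2,3$, let $u_j=\int_{j-1}^ju(t)\,dt$. These vectors are linear in $\xi$ and the maxima $M_r(0),\dots,M_r(3)$, and
$$\frac{Q}{(30L)^2}=|u_2|^2-(u_1-u_2)^t(u_3-u_2).$$
Indeed, if there is no jump in $(1,2)$, then $u_2$ is a value of $u$ and equals $u_1$ or $u_3$. If there is such a jump, then $u_1$ and $u_3$ are values of $u$, and $u_2=(1-\tau)u_1+\tau u_3$ for some $\tau\in(0,1)$. The right side then equals $(1-\tau)|u_1|^2+\tau|u_3|^2$. This proves the claim.

Apply Property \ref{prop:partition} with $p=d$ and these neighborhoods, and define
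$$Q_h(x)=Q(x)\sum_{i\in N(L\sqrt d,\,h)}\psi_i(H(x)).$$
By the claim with $y=g_i^{-1}x$, each summand is a quadratic polynomial in $\xi$ whose coefficients have $\cA$-norm at most $C$. We may intersect every polyhedron used for the $i^{th}$ summand with $g_i([-2d,2d]^d)$, since $\psi_i(H(x))=0$ unless this set contains the record. The two bounds on $\nu_r$ are now the two bounds of Property \ref{prop:partition}(c).

Lastly, $Q_h=Q$ unless $H(x)$ has volume below $h$. In that case, all maximal minors of the $(d+1)\times d$ matrix $Z$ with rows $x_j-x_m$ are at most $d!\,h$ in absolute value. The Cauchy--Binet formula gives $\det(Z^tZ)^{1/2}\le Ch$, and by Property \ref{prop:smallball} this occurs on a set of measure at most $Ch^2$.
\end{proof}

\begin{theorem}\label{thm:fixed}
In Model F, for every $d\ge1$ and every $A>1$ in \eqref{eqn:mass}, the following hold.
\begin{enumerate}
\item[(a)] If $m\in\{2,3\}$, then $R_n\asymp1$.
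\item[(b)] If $4\le m\le d+1$, then $cn^{-(m-1)/(m+d)}\le R_n\le Cn^{-(m-2)/(2d+2)}$.
\item[(c)] If $m=d+2\ge4$, then $R_n\asymp n^{-d/(2d+2)}$.
\item[(d)] If $m\ge d+3$, then $R_n\asymp n^{-1/2}$.
\end{enumerate}
In particular, $R_n\to0$ if and only if $m\ge4$, and $R_n=O(n^{-1/2})$ if and only if $m\ge d+3$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. Setting every $a_i=0$ gives Model R with $\eta=0$ and $\Gamma=0$. Theorem \ref{thm:main} thus gives the lower bounds in (b) and (d), and in (a) for $m=2$. Two cases remain.

\emph{The case $m=3$.} Take $\Sigma=\mathrm{diag}(v,1,\dots,1)$ with $v\le1$, means $(a,0,\dots,0)$, and sets $K=[\tau_l,\tau_u]\times\R^{d-1}$ with $\tau_l,\tau_u\in[-L,L]$. Only the first coordinates matter. A prior will be described by the density $\Pi_v(a;l,u)$, with respect to $da$, of its restriction to $\{\tau_l\le l,\ \tau_u\ge u\}$, where $(l,u)\in[-L,L]^2$. Put
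$$\Psi_v(a)=\phi_v(l-a)\,\phi_v(u-a)\,\Pi_v(a;l,u).$$
At a record with ordered values $l\le y\le u$ in $[-L,L]$, we have $f_\pi=(\Psi_v*\phi_v)(y)$, and $f_\pi=0$ at other records. Start from
$$\Pi_1(a;l,u)=\phi_1(a)\exp\{-\delta(1+a^2)(2L+u-l)\}.$$
For $v<1$, define $\Pi_v$ by requiring $\Psi_v=\Psi_1*\phi_{1-v}$. Then $f_\pi$ does not depend on $v$.

It must be checked that $\Pi_v$ describes a positive measure. The function $\log\Pi_v$ is a quadratic polynomial in $a$ whose coefficients are smooth in $(l,u,v)$ up to $v=1$. As $v\to1$, uniformly in $(a,l,u)$,
$$\frac{\partial_l\log\Pi_v}{1+a^2}\to\delta,\qquad\frac{\partial_u\log\Pi_v}{1+a^2}\to-\delta,\qquad\frac{\partial_l\partial_u\log\Pi_v}{1+a^2}\to0 .$$
For $v$ near one, $\partial_l\Pi_v$, $-\partial_u\Pi_v$ and $-\partial_l\partial_u\Pi_v$ are therefore positive. They are the densities of the required measure on the edge $\tau_u=L$, on the edge $\tau_l=-L$, and on the interior of the square, and the corner $(-L,L)$ receives mass $\Pi_v(a;-L,L)$.

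The total mass $\int\Pi_v(a;L,-L)\,da$ tends to one as $v\to1$. Also, $\int f_\pi$ is arbitrarily close to one if $L$ is large and $\delta$ is then small. The priors at variance one and at a fixed $v<1$ near one are thus admissible, and they give the same law of the record. Lemma \ref{lemma:priors} gives $R_n\ge c$.

\emph{The case $m=d+2\ge4$.} Take $h=n^{-1/(2d+2)}$ and $\epsilon=\delta h^d$. Call a function on $W^m$ a \emph{mixture} if it equals $\int e^{\beta\xi}[K]\,\varrho(d\beta,dK)$ for a positive measure $\varrho$. Products of mixtures are mixtures, obtained by adding the values of $\beta$ and intersecting the sets. Let $v=1/(8md)$ and $F_0=e^{v\xi^2/2}$. For $r=0,1,2$,
$$\xi^rF_0=(-1)^r\int e^{\beta\xi}\phi_v^{(r)}(\beta)\,d\beta\qquad\text{and}\qquad|\phi_v^{(r)}|\le C\phi_{2v}.$$
By Lemma \ref{lemma:approxF}, we can therefore write $\epsilon Q_hF_0/2=F_+-F_-$, where $F_\pm$ are mixtures, their $\beta$-marginal densities are at most $C\delta\phi_{2v}$, and $F_\pm\le C\delta h$ on $W^m$. Define the mixtures
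$$\Pi_\pm=[W]\sum_{j=0}^d\frac{F_\pm^jF_0^{d-j}}{j!}=[W]\,F_0^d\exp\left\{\frac{F_\pm}{F_0}+O(\delta h^{d+1})\right\},$$
with mixing measures $\varrho_\pm$.

Let $\Sigma^{-1}=\mathrm{diag}(\omega,1,\dots,1)$. Pair $\omega=1$ with $\varrho_-$ under hypothesis $0$, and $\omega=1+\epsilon$ with $\varrho_+$ under hypothesis $1$. Let the source mean be $(\beta/\omega,0,\dots,0)$, and take the prior $e^{m\beta^2/(2\omega)}\varrho_\pm(d\beta,dK)$. Completing the square shows that $f_\pi$ is $\Pi_\pm$ times the parent density with mean zero.

The $j^{th}$ term of $\varrho_\pm$ has $\beta$-marginal density at most $(C\delta)^j\phi_{(d+j)v}$, and $(d+j)v\le1/(4m)$. The priors are thus finite, and the terms with $j\ge1$ have total mass $O(\delta)$. The term $j=0$ has mass at least one. Under this term, $K=W$ and the source mean is centered normal with variance at most one. Both priors are therefore admissible for large $L$ and small $\delta$.

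Finally, $\bar f_0\le C$ and
$$\bar f_1\propto\exp\{\epsilon(Q_h-Q)/2+O(\delta h^{d+1})\}\,\bar f_0 .$$
By \eqref{eqn:chi} and Lemma \ref{lemma:approxF}, $\chi^2(\bar f_1,\bar f_0)\le C(\epsilon^2h^2+\delta^2h^{2d+2})\le C\delta^2/n$. Lemma \ref{lemma:priors} gives $R_n\ge cn^{-d/(2d+2)}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under condition \eqref{eqn:mass}, the parent of a hierarchical normal model can be recovered even though no source's convex truncation region can. In the random effects model, three replicates are necessary and sufficient in every fixed dimension, and each further replicate improves the minimax exponent until $m=d+2$. For bivariate measurements, for example, duplicates do not give uniform consistency, triplicates give the rate $n^{-2/5}$, and four replicates give $n^{-1/2}$. With arbitrary source means, bivariate triplicates no longer suffice, four replicates give $n^{-1/3}$, and five give $n^{-1/2}$.

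The results have limits. In the fixed effects model, the exact exponent is not determined for $4\le m\le d+1$, a range that is empty when $d\le2$. The dependence of the constants on $d$ is not tracked. The lower bounds may use a small proportion of regions with very little mass, which \eqref{eqn:mass} permits, and they are not claimed under a uniform lower bound on every $\alpha_i$. The upper bounds hold in that setting as well. Lastly, the forensic likelihood ratio envisaged in \cite{BMS} would also require the population law of the regions, whose estimation is not addressed here.

\appendix

\section{Boundary Layers and Random Determinants}
\label{app:layers}

\begin{property}\label{prop:layer}
For a closed convex $K\subset\R^d$, let $\partial_hK=\{x\in K:x+hB\not\subset K\}$. For each $c>0$, there is $C$, depending only on $c$ and $d$, such that $\int_{\partial_hK}e^{-c|x|^2}dx\le Ch$.
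\end{property}

\begin{proof}
The hull of the $2d$ points $\pm\sqrt d\,he_l$ contains $hB$, where the $e_l$ are the coordinate vectors. Hence $\partial_hK$ is covered by the $2d$ sets $\{x\in K:x\pm\sqrt d\,he_l\notin K\}$. By convexity, such a set meets each line parallel to $e_l$ in an interval of length at most $\sqrt d\,h$. Fubini's theorem completes the proof.
\end{proof}

\begin{property}\label{prop:smallball}
Let $p\le N$. Within a fixed bounded set of $N\times p$ matrices, the set where $\det(Z^tZ)^{1/2}\le t$ has Lebesgue measure at most $Ct^{N-p+1}$ for all $t>0$.
\end{property}

\begin{proof}
On a bounded set, Lebesgue measure is at most a constant times the standard normal law. Put $r=N-p+1$. Under that law, Gram--Schmidt orthogonalization shows that $\det(Z^tZ)^{1/2}$ is a product of independent chi variables $Y_r,\dots,Y_N$, where $Y_j$ has $j$ degrees of freedom. Now $\Pr(Y_r\le t)\le Ct^r$, and $\E Y_j^{-r}<\infty$ for $j>r$. The result follows by conditioning on $Y_{r+1},\dots,Y_N$.
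\end{proof}

\begin{property}\label{prop:kernel}
Let $p,q\ge1$, and let $G'$ be a $p\times p$ standard normal matrix. There is a smooth real function $\kappa$, equal to one on $[0,1]$ and to zero on $[2,\infty)$, such that $|\E\kappa(t|\det G'|)|\le C\min\{1,t^{-q}\}$ for all $t>0$.
\end{property}

\begin{proof}
Let $\kappa_0$ be any smooth function with the stated values on $[0,1]$ and $[2,\infty)$. Then
$$\kappa=\prod_{j=1}^q\left(1+\frac tj\frac{d}{dt}\right)^p\kappa_0$$
has the same values there. Its Mellin transform is
$$\tilde\kappa(\zeta)=\int_0^\infty\kappa(t)t^{\zeta-1}dt=-\frac1\zeta\prod_{j=1}^q\left(1-\frac\zeta j\right)^p\int_1^2\kappa_0'(t)t^\zeta\,dt .$$
This is holomorphic for $\mathrm{Re}\,\zeta>0$, decays faster than any power in vertical strips, and has zeros of order at least $p$ at $1,\dots,q$. The determinant $|\det G'|$ is a product of independent chi variables with $1,\dots,p$ degrees of freedom. Mellin inversion therefore gives, with $\Gamma$ here denoting the gamma function,
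$$\E\kappa(t|\det G'|)=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=1/2}\tilde\kappa(\zeta)\,t^{-\zeta}\prod_{l=1}^p\frac{2^{-\zeta/2}\,\Gamma((l-\zeta)/2)}{\Gamma(l/2)}\,d\zeta .$$
The product has poles only at positive integers, each of order at most $p$, and is bounded in vertical strips away from the poles. The contour can thus be moved to $\mathrm{Re}\,\zeta=q+1/2$, which gives the bound $Ct^{-q-1/2}$. For $t\le1$, it suffices that $\kappa$ is bounded.
\end{proof}

\section{A Partition of Unity for Convex Hulls}
\label{app:partition}

Let $m\ge p+1$, and let $\cH$ be the set of hulls of $m$ points in $\R^p$, with the Hausdorff metric. Let $\cH_+$ consist of those with nonempty interior. The determinant of an affine map is that of its linear part.

\begin{property}\label{prop:partition}
Suppose that each $H_0\in\cH_+$ is assigned a neighborhood $\cN(H_0)$. There are sequences of functions $\psi_i:\cH\to[0,1]$, affine bijections $g_i$, and polytopes $H_i$ from a finite subset of $\cH_+$, such that the following hold.
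\begin{enumerate}
\item[(a)] $\sum_i\psi_i=1$ on $\cH_+$. If $\psi_i(H)\ne0$, then $g_i^{-1}H\in\cN(H_i)$ and $\frac12B\subset g_i^{-1}H\subset2pB$.
\item[(b)] $\|\psi_i(H(Gx))\|_\cA\le C$ for all $i$ and all linear maps $G:\R^d\to\R^p$.
\item[(c)] Let $N(\rho,t)$ be the set of $i$ such that $\psi_i(H)\ne0$ for some $H\subset\rho B$ of volume at least $t$. It has at most $C(\rho^p/t)^p$ elements. If $p\ge2$, any given point lies in $g_i([-2p,2p]^p)$ for at most $C(\rho^p/t)^{p-1}$ of them.
\end{enumerate}
\end{property}

\begin{proof}
The set $\cH_0=\{H\in\cH:B\subset H\subset pB\}$ is compact. By John's theorem \cite{John}, every convex body in $\R^p$ has an affine image between $B$ and $pB$. Every member of $\cH_+$ is therefore an affine image of a member of $\cH_0$.

Fix $H_0\in\cH_0$, and shrink $\cN(H_0)$ so that its members lie between $\frac12B$ and $2pB$. Suppose that the support functions of $H$ and $H_0$ differ by at most $\delta<1/2$ on a $\delta$-net of the unit sphere. Then $H$ lies in a fixed ball, both support functions are uniformly Lipschitz, and the Hausdorff distance is at most $C\delta$. There is thus a smooth, compactly supported function of finitely many values of the support function, with values in $[0,1]$, which equals one near $H_0$ and vanishes outside $\cN(H_0)$. Call it a bump. By compactness, we can select finitely many bumps such that, on some neighborhood of $\cH_0$, one of them always equals one.

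Choose a compact symmetric neighborhood $\cU$ of the identity in the affine group, so small that $\cU^2$ maps $\cH_0$ into that neighborhood. Take a maximal family of affine bijections $g$ for which the sets $g\,\cU$ are disjoint. It is countable, and by maximality the sets $g\,\cU^2$ cover the group. Enumerate all pairs consisting of such a map $g_i$ and a selected bump, with center $H_i$. Let $F_i(H)$ be the value of that bump at $g_i^{-1}H$. For each $H\in\cH_+$, some $F_i(H)$ equals one. Hence
$$\psi_i=F_i\prod_{j<i}(1-F_j)$$
satisfies (a).

If $F_iF_j$ is not identically zero, then $g_i^{-1}g_j$ and its inverse both map $\frac12B$ into $2pB$. The maps with this property form a compact set $\mathcal C$, and $g_j\cU\subset g_i\mathcal C\cU$. Comparing left Haar measures shows that each $i$ has a bounded number of such $j$. All other factors can be dropped from $\psi_i$. Each value of the support function of $g_j^{-1}H(Gx)$ is a maximum, so \eqref{eqn:maxima} bounds the norm of each remaining factor. This proves (b).

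For (c), write $g(y)=Zy+z$. The left Haar measure is $|\det Z|^{-p-1}dZ\,dz$. If $i\in N(\rho,t)$, then (a) shows that every $g\in g_i\cU$ has $\|Z\|\le C\rho$, $|z|\le C\rho$ and $|\det Z|\ge ct$. For $r>1$, rescaling by $\rho$ and applying Property \ref{prop:smallball} with $N=p$ on dyadic ranges of the determinant gives
$$\int_{\|Z\|\le C\rho,\ |\det Z|\ge ct}|\det Z|^{-r}dZ\le C\rho^{p(p-r)}(\rho^p/t)^{r-1}.$$
Take $r=p+1$ and integrate over $z$. The union of the sets $g_i\cU$, $i\in N(\rho,t)$, then has Haar measure at most $C(\rho^p/t)^p$. These sets have equal positive measure and are disjoint apart from a bounded number of repetitions, which gives the first bound. If, in addition, a given point $y_0$ lies in $g_i([-2p,2p]^p)$, then $z\in y_0+Z(CB)$, a set of volume $C|\det Z|$. The second bound follows by taking $r=p$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Cohen} A. C. Cohen. Estimating the mean and variance of normal populations from singly truncated and doubly truncated samples. \emph{Annals of Mathematical Statistics}, 21, 1950.
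\bibitem{BMS} D. Borchert, S. Michael, and C. Saunders. Estimation of parameters of the truncated normal distribution with unknown bounds. arXiv:2601.09857, 2026.
\bibitem{DGTZ} C. Daskalakis, T. Gouleakis, C. Tzamos, and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. In \emph{FOCS}, 2018.
\bibitem{KTZ} V. Kontonis, C. Tzamos, and M. Zampetakis. Efficient truncated statistics with unknown truncation. In \emph{FOCS}, 2019.
\bibitem{LMZ} J. H. Lee, A. Mehrotra, and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. In \emph{FOCS}, 2024.
\bibitem{LSSW} H. Liu, D. N. Sridharan, D. Steurer, and M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.
\bibitem{VW} A. V\'ari-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
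\bibitem{AitkenLucy} C. G. G. Aitken and D. Lucy. Evaluation of trace evidence in the form of multivariate data. \emph{Journal of the Royal Statistical Society, Series C}, 53, 2004.
\bibitem{NeymanScott} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.
\bibitem{Andersen} E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. \emph{Journal of the Royal Statistical Society, Series B}, 32, 1970.
\bibitem{BarLev} S. K. Bar-Lev. Large sample properties of the MLE and MCLE for the natural parameter of a truncated exponential family. \emph{Annals of the Institute of Statistical Mathematics}, 36, 1984.
\bibitem{BaldinReiss} N. Baldin and M. Rei{\ss}. Unbiased estimation of the volume of a convex body. \emph{Stochastic Processes and their Applications}, 126, 2016.
\bibitem{Hyvarinen} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6, 2005.
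\bibitem{LKW} S. Liu, T. Kanamori, and D. J. Williams. Estimating density models with truncation boundaries using score matching. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{FGS} A. Fischer, R. E. Gaunt, and Y. Swan. Stein's method of moments for truncated multivariate distributions. \emph{Electronic Journal of Statistics}, 19, 2025.
\bibitem{HonoreKyriazidou} B. E. Honor\'e and E. Kyriazidou. Panel data discrete choice models with lagged dependent variables. \emph{Econometrica}, 68, 2000.
\bibitem{KhanTamer} S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78, 2010.
\bibitem{Matheron} G. Matheron. \emph{Random Sets and Integral Geometry}. Wiley, 1975.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. Interscience, 1948.
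\end{thebibliography}

\end{document}
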